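\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fvs}{fvs}

\title{The Exact Mean-square Stabilizable Region of Non-minimum Phase Networked Systems with Asynchronous Non-resonant Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time invariant (LTI) plant is controlled through parallel channels that drop packets independently. We ask for which dropout probabilities it is mean-square stabilizable via output feedback. For a continuous-time plant whose channels are delay-free and driven by periodic clocks, we find this region in closed form under two conditions that hold for almost all clocks: no two channels transmit simultaneously infinitely often, and no period resonates with the unstable poles. The system is then stabilizable if and only if the capacity of every nonempty set of channels exceeds the sum of the unstable poles that the other channels cannot control. Necessity holds for all causal controllers. Sufficiency is obtained with a linear time-varying controller that samples the output between transmissions and needs no acknowledgments. The zeros, the relative degree and the number of outputs have no influence. In logarithmic coordinates, the region is the convex hull of the hyper-rectangles given by the Wonham decomposition forms of the plant. In contrast, for synchronous channels and LTI controllers, the supremum of the product of the dropout probabilities is NP-hard to approximate, even for plants of relative degree one with one non-minimum phase zero per input.
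\end{abstract}

\section{Introduction}

How unreliable may the links of a feedback loop be before stabilization becomes impossible? For a single input and state feedback the answer is explicit. It is shown in \cite{Elia} that the dropout probability must be below $M^{-2}$, where $M$ is the product of the magnitudes of the unstable poles. For several inputs with given dropout probabilities, the known exact tests are numerical, see for example \cite{QCSF}. Explicit answers have been obtained by giving the designer more freedom. In \cite{QGC,XXQ} a total capacity may be divided among the channels at will, and its least value is found. In \cite{CQ} this is done for multirate systems with norm bounded channel uncertainty. In \cite{CWQ} the capacities are fixed, but an encoder and a decoder may mix the channels, which leads to a majorization condition. For time-varying plants, a necessary condition in terms of Lyapunov exponents is given in \cite{DV}, with sufficiency when there are as many inputs as states.

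Su, Lu, Wu, Fu and Chen \cite{Su} ask for an analytic description of the whole region of admissible dropout probabilities under output feedback, in terms of the poles, zeros and structure of the plant. They consider synchronous channels, LTI controllers, and plants of relative degree one with one non-minimum phase zero per input. They describe the region through a search over diagonal scalings, and find in it one hyper-rectangle for each Wonham decomposition form \cite{Wonham}. They also introduce the \emph{blocking probability}, the product of the dropout probabilities, and determine its supremum for minimum phase plants. An explicit description of the region between the hyper-rectangles is left open. So is the supremum in the presence of zeros.

In this work we show that the answer depends on the timing of the loop. Each channel of a continuous-time plant is given its own periodic clock, and the controller may be time-varying. If the clocks are asynchronous and non-resonant, the region of every controllable and observable plant is given by one explicit inequality for each nonempty set of channels (Theorem~\ref{th:main}). No capacity is reallocated and no decoder mixes the channels. The Wonham forms give exactly the extreme points of this region in logarithmic coordinates (Theorem~\ref{th:wonham}). These results do not solve the synchronous LTI model of \cite{Su}. For that model we prove that the supremum of the blocking probability has no efficiently computable formula unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:hard}).

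Several ingredients have precedents. Subset inequalities of the same shape govern noiseless digital channels with nonlinear coders \cite{MS}. Determinant arguments for necessity appear in \cite{Elia,DV}. Time variation and multirate output sampling are classical remedies for zeros \cite{KPT,HA}, and dropouts are inferred from outputs in \cite{ESM}. The main new step is the sufficiency of the subset inequalities. With incommensurate clocks there is no algebraic Riccati equation to solve. We use a potential built from exterior powers, in the spirit of the height functions of \cite{EMM}.

Section 2 sets up the model and Section 3 presents a contraction lemma for Riccati maps. The main results and an example are in Section 4, and Section 5 concludes. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_2$ for the $\mathcal H_2$ norm, and $e_j$ for the $j$-th unit vector. Symmetric matrices are ordered as quadratic forms. The complement of $S\subseteq\{1,\dots,r\}$ is $S^c$, and $c(S)=\sum_{j\in S}c_j$. The letter $K$ denotes positive constants whose values may change from line to line.

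\section{Problem Formulation}

The plant is
\begin{equation}\label{plant}
\dot x=Ax+\sum_{j=1}^r b_jv_j,\qquad y=Cx .
\end{equation}
The realization is controllable and observable, and every $b_j$ is nonzero. Nothing is assumed about zeros, relative degree or invertibility. Choose coordinates $x=(x_u,x_s)$ with $A=\diag\{A_u,A_s\}$, where $A_s$ is Hurwitz and the eigenvalues of $A_u\in\R^{n\times n}$, $n\ge1$, have nonnegative real parts. The $x_u$-component of $b_j$ is $b_{uj}$.

Channel $j$ transmits at the \emph{ticks} $\theta_j+kh_j$, $k=0,1,\dots$, where $0\le\theta_j<h_j$. The signal $u_j(t)$ is the real number sent at the latest tick. The actuator applies
\[
v_j(t)=\alpha_j(k)\,u_j(t),\qquad \theta_j+kh_j\le t<\theta_j+(k+1)h_j ,
\]
and $u_j=v_j=0$ before the first tick. The variables $\alpha_j(k)\in\{0,1\}$ are mutually independent, and $\alpha_j(k)=0$ with probability $p_j\in(0,1)$. Equal periods and equal phases give the channel model of \cite{Su}. The mean-square capacity \cite{Elia} of channel $j$ per unit time is
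\[
c_j=\frac{1}{2h_j}\ln\frac1{p_j}.
\]

A controller is \emph{causal} if each transmitted value is a function of $x(0)$ and of the variables $\alpha$ at strictly earlier ticks. This includes nonlinear state feedback with acknowledgments. A \emph{linear output feedback controller} is much more restricted. Each transmitted value is a linear combination of a bounded number of samples of $y$, taken at predetermined times within a bounded interval before the tick. The coefficients are deterministic and uniformly bounded, but may vary with time.

\begin{definition}
The closed loop is \emph{mean-square stable} if $\E\{|x(t)|^2+|u(t)|^2\}\to0$ for every $x(0)$. It is \emph{exponentially} so if this quantity is at most $Ke^{-t/K}|x(0)|^2$.
\end{definition}

It is convenient to account for the whole effect of a packet at the tick where it is sent. Put $\beta_j=\int_0^{h_j}e^{-A_us}\,ds\;b_{uj}$ and
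\begin{equation}\label{xi}
\xi(t)=e^{A_ut}x_u(0)+\sum_{j=1}^r\ \sum_{\text{ticks }\tau<t\text{ of }j}e^{A_u(t-\tau)}\beta_j\,v_j(\tau).
\end{equation}
By the variation of constants formula, $\xi$ and $x_u$ differ only through the latest packet of each channel. Hence
\begin{equation}\label{xix}
|\xi(t)-x_u(t)|\le K|v(t^-)| .
\end{equation}

Let $\cR_j$ be the smallest $A_u$-invariant subspace containing $b_{uj}$, and let $\cR(S)=\sum_{j\in S}\cR_j$. Define
\begin{equation}\label{H}
H(S)=\Tr A_u-\Tr\big(A_u|_{\cR(S^c)}\big).
\end{equation}
This is the trace of the map induced by $A_u$ on $\R^n/\cR(S^c)$. It is the sum of the unstable poles that become uncontrollable when the channels in $S$ are removed.

\section{Contraction of Sequential Riccati Maps}

We begin with the effect of one packet. For $X>0$, $0<p<1$ and $a\neq0$, let
\[
R_{a,p}(X)=X-(1-p)\frac{Xaa^TX}{a^TXa},\qquad R_{0,p}(X)=X .
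\]

\begin{lemma}\label{lem:one}
If $\alpha\in\{0,1\}$ vanishes with probability $p$, then
\begin{equation}\label{dp}
\min_{u\in\R}\E\{(\zeta+\alpha au)^TX(\zeta+\alpha au)\}=\zeta^TR_{a,p}(X)\zeta .
\end{equation}
The map $R_{a,p}$ is monotone, and $pX\le R_{a,p}(X)\le X$. For $a\ne0$ the minimizer is $u=-a^TX\zeta/(a^TXa)$, and
\begin{equation}\label{detinv}
\det R_{a,p}(X)=p\det X,\qquad R_{a,p}(X)^{-1}=X^{-1}+\frac{1-p}{p}\,\frac{aa^T}{a^TXa}.
\end{equation}
\end{lemma}

\begin{proof}
Completing the square gives \eqref{dp}, which implies monotonicity. For $a\neq0$ we have $R_{a,p}(X)=X^{1/2}(I-(1-p)\Pi)X^{1/2}$, where $\Pi$ is the orthogonal projection onto the span of $X^{1/2}a$. The other statements follow.
\end{proof}

A \emph{window} $W$ consists of an invertible $\Phi\in\R^{n\times n}$ and a list $(a_1,\pi_1),\dots,(a_m,\pi_m)$ with $a_i\in\R^n$ and $0<\pi_i<1$. It represents the system
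\[
\zeta_0=\Phi\xi,\qquad \zeta_i=\zeta_{i-1}+\alpha_ia_iu_i,\quad i=1,\dots,m,
\]
where packet $i$ is lost with probability $\pi_i$, and $u_i$ may depend on the earlier outcomes. By Lemma~\ref{lem:one} and backward induction, the least value of $\E\{\zeta_m^TX\zeta_m\}$ is $\xi^TF_W(X)\xi$, where
\[
F_W(X)=\Phi^T\big(R_{a_1,\pi_1}\circ\dots\circ R_{a_m,\pi_m}\big)(X)\,\Phi .
\]
It is attained with $u_i$ linear in $\zeta_{i-1}$.

For a subspace $N\neq\R^n$, let the columns of $U$ be an orthonormal basis of $N^\perp$, and put
\[
V_\Phi(N)=\det(U^T\Phi\Phi^TU).
\]
This is the squared expansion of volume transverse to $N$. By \eqref{detinv}, each packet reduces the determinant of the cost by a known factor. A small determinant does not make a matrix small. The next lemma shows that it is enough for the packets to outweigh the expansion transverse to every subspace.

\begin{lemma}\label{lem:contract}
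Let $\cW$ be a family of windows on which $m$, $|a_i|$, $1/\pi_i$, $\|\Phi\|$ and $\|\Phi^{-1}\|$ are bounded. Suppose that for some $\varepsilon>0$,
\begin{equation}\label{volume}
V_\Phi(N)\prod_{i:\ \dist(a_i,N)>\varepsilon}\pi_i<\frac1{16}
\end{equation}
for all $W\in\cW$ and all subspaces $N\ne\R^n$. Then there is $\Lambda_0>1$ such that
\[
F_{W_1}\circ\dots\circ F_{W_\ell}(I)\le\Lambda^{-1}I
\]
whenever $\Lambda\ge\Lambda_0$, $\ell\ge n^2\log_2\Lambda$ and $W_1,\dots,W_\ell\in\cW$.
\end{lemma}

Appendix A contains the proof.

\section{Mean-square Stabilizability}

Two conditions on the clocks are used.

\begin{assumption}[Asynchrony]\label{as:async}
No two channels have infinitely many ticks in common.
\end{assumption}

\begin{assumption}[Non-resonance]\label{as:res}
$(\lambda-\lambda')h_j\notin2\pi\mathrm{i}\,\mathbb Q$ for all $j$ and all distinct eigenvalues $\lambda,\lambda'$ of $A_u$.
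\end{assumption}

Assumption~\ref{as:async} holds if the periods are equal and the phases are distinct, however close. It also holds if all ratios $h_i/h_j$, $i\neq j$, are irrational. Assumption~\ref{as:res} strengthens the usual non-pathological sampling condition. It excludes countably many periods, and none if the unstable poles are real. Repeated poles are allowed.

Let $\cP$ be the set of $p=(p_1,\dots,p_r)\in(0,1)^r$ such that
\begin{equation}\label{cut}
\sum_{j\in S}\frac1{2h_j}\ln\frac1{p_j}>H(S)\qquad\text{for every nonempty }S\subseteq\{1,\dots,r\}.
\end{equation}

\begin{theorem}\label{th:main}
Consider the system of Section 2.
\begin{enumerate}
\item[(i)] For arbitrary clocks, if some causal controller makes it mean-square stable, then $p\in\cP$.
\item[(ii)] Under Assumptions~\ref{as:async} and~\ref{as:res}, if $p\in\cP$, then some linear output feedback controller makes it exponentially mean-square stable.
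\item[(iii)] For any clocks violating Assumption~\ref{as:async}, there are a first order plant and a vector $p\in\cP$ for which no causal controller achieves mean-square stability.
\end{enumerate}
\end{theorem}

Appendix B contains the proof. Under the two assumptions, $\cP$ is therefore the exact stabilizable region. It does not depend on $C$, and it is not enlarged by state measurements, acknowledgments or nonlinear control.

We next relate $\cP$ to the Wonham forms. An ordering $s=(s_1,\dots,s_r)$ of the channels gives the chain $\cR(\{s_1\})\subseteq\cR(\{s_1,s_2\})\subseteq\cdots$. In a basis adapted to it, $A_u$ is block upper triangular, with one possibly empty diagonal block $A_{s,j}$ for each channel $j$. Define
\[
\hat c_s=(\Tr A_{s,1},\dots,\Tr A_{s,r}),\qquad
\cP_s=\{p:\ 0<p_j<e^{-2h_j\Tr A_{s,j}},\ j=1,\dots,r\}.
\]
For equal periods, these are the hyper-rectangles of \cite{Su} for a minimum phase plant.

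\begin{theorem}\label{th:wonham}
In the coordinates $c_j=(2h_j)^{-1}\ln(1/p_j)$, the set $\cP$ is the convex hull of $\bigcup_s\cP_s$. The extreme points of its closure are exactly the vectors $\hat c_s$.
\end{theorem}

The proof is in Appendix C. For equal periods, Theorems~\ref{th:main} and~\ref{th:wonham} say that the blocking probabilities of the sets of channels are the only quantities that matter.

\begin{corollary}\label{cor:block}
Let all periods equal $h$, let the phases be distinct, and let Assumption~\ref{as:res} hold. Put $M_S=e^{hH(S)}$. The system is mean-square stabilizable via output feedback if and only if
\[
\prod_{j\in S}p_j<M_S^{-2}\qquad\text{for every nonempty }S .
\]
Whatever the zeros of the plant, the supremum of $\prod_{j=1}^rp_j$ is $M^{-2}$, where $M=e^{h\Tr A_u}$ is the product of the magnitudes of the unstable poles of the sampled plant.
\end{corollary}

For synchronous channels, this supremum is obtained for minimum phase plants of relative degree one in \cite[Theorem 3]{Su}. (The exponent is printed there as $-1$, but the determinant in its proof gives $-2$.)

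The argument also covers fading channels and the sector bounded gains used to model logarithmic quantizers \cite{FX}.

\begin{corollary}\label{cor:gain}
Let Assumptions~\ref{as:async} and~\ref{as:res} hold.
\begin{enumerate}
\item[(a)] Let the $\alpha_j(k)$ be independent with mean $\mu_j\ne0$ and variance $\sigma_j^2\in(0,\infty)$. Then Theorem~\ref{th:main}(i) and (ii) hold with $p_j=\sigma_j^2/(\mu_j^2+\sigma_j^2)$.
\item[(b)] Let the $\alpha_j(k)$ be arbitrary numbers in $[1-\varrho_j,1+\varrho_j]$, where $0<\varrho_j<1$. Some causal controller makes $|x(t)|+|u(t)|\to0$ for each $x(0)$, uniformly over the gain sequences, if and only if \eqref{cut} holds with $p_j=\varrho_j^2$. A linear output feedback controller then suffices.
\end{enumerate}
\end{corollary}

This is also proved in Appendix C.

We now turn to the model of \cite{Su} itself. Time is discrete, all channels transmit at every step, and the controller is LTI. The plant has the form
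\begin{equation}\label{class}
G=G_0\diag\{1-z_1z^{-1},\dots,1-z_rz^{-1}\},\qquad |z_j|>1,
\end{equation}
where $G_0$ is minimum phase and $\lim_{z\to\infty}zG_0(z)$ is invertible. Let $P^*(G)$ be the supremum of $\prod_jp_j$ over all $p$ for which some LTI controller achieves internal mean-square stability. For a directed graph $\mathcal D$, let $\fvs(\mathcal D)$ be the least size of a set of vertices that meets every directed cycle.

\begin{theorem}\label{th:hard}
There is a polynomial $q$ with the following property. Let $k\ge1$ be an integer, and let $\mathcal D$ be a simple directed graph on $r$ vertices, each with an incoming arc. In time polynomial in $r$ and $k$, one can construct an $r\times r$ plant of the form \eqref{class}, with rational coefficients, such that
\begin{equation}\label{reduction}
\Big|\log_2\frac1{P^*(G)}-2k\,\fvs(\mathcal D)\Big|\le q(r).
\end{equation}
Consequently, for every fixed $a>0$, it is NP-hard to approximate $P^*(G)$ within a factor $2^{r^a}$ for plants of the form \eqref{class}.
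\end{theorem}

Appendix D contains the proof. The difficulty lies in allocating the probabilities. For the plants constructed there, stabilizability at a given $p$ is a system of linear matrix inequalities.

\begin{example}
Let $h_1=h_2=1$ and
\[
A=\diag\{\ln2,\ \ln1.5,\ \ln2.5\},\quad b_1=(1,1,0)^T,\quad b_2=(0,1,1)^T,\quad C=[\,b_1\ \ b_2\,]^T .
\]
The sampled poles have the same magnitudes, and are shared among the inputs in the same way, as in the example of \cite{Su}. The plant has a non-minimum phase zero at $\frac13\ln7.5$. For any two distinct phases, Corollary~\ref{cor:block} gives the exact region
\[
p_1<\tfrac14,\qquad p_2<\tfrac4{25},\qquad p_1p_2<\tfrac4{225}.
\]
Its corners $(\frac19,\frac4{25})$ and $(\frac14,\frac{16}{225})$ come from the two Wonham forms. The point $(0.16,0.1)$ is admissible and lies in neither rectangle.

To isolate the effect of timing, take a first order plant with sampled pole $10$ and four channels with a common period and a common dropout probability $p$. With equal phases, formula \eqref{simul} below shows that every causal controller needs $p<4/103\approx0.039$. With distinct phases, the exact condition is $p<10^{-1/2}\approx0.316$.
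\end{example}

\section{Conclusion}

For asynchronous, non-resonant clocks and time-varying controllers, the constraints among the dropout probabilities are exactly the inequalities \eqref{cut}. They involve only the unstable poles and the controllable subspaces, and they are determined by the Wonham forms. For synchronous channels and LTI controllers, even the supremum of the blocking probability is NP-hard to approximate once zeros are present. Our results concern stabilizability. The gains of the controller constructed here may be large when ticks are close together or $p$ is near the boundary of $\cP$. Its performance under noise and the effect of transmission delays are not addressed.

\section*{Appendix A\quad Proof of Lemma~\ref{lem:contract}}

All constants here depend only on $n$, $\varepsilon$ and the bounds on $\cW$. For $X>0$, let $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ be its eigenvalues. Put $\lambda_{n+1}(X)=0$ and $D_d(X)=\lambda_1(X)\cdots\lambda_d(X)$, with $D_0=1$.

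\medskip\noindent\emph{Step 1: contraction at a spectral gap.} We show that there is $\kappa_0>0$ such that, for $W\in\cW$ and $1\le d\le n$,
\begin{equation}\label{gap}
\kappa:=\frac{\lambda_{d+1}(X)}{\lambda_d(X)}\le\kappa_0\quad\Longrightarrow\quad D_d(F_W(X))\le\tfrac12D_d(X).
\end{equation}
Let the columns of $U$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $X$, and let $N=\ker U^T$. Put $\mathcal I=\{i:\dist(a_i,N)>\varepsilon\}$ and $\pi_{\mathcal I}=\prod_{i\in\mathcal I}\pi_i$. Let $Z$ be obtained from $X$ by applying only the maps $R_{a_i,\pi_i}$ with $i\in\mathcal I$, in their original order. By Lemma~\ref{lem:one},
\[
F_W(X)\le\Phi^TZ\Phi,\qquad Z\le X,\qquad \det Z=\pi_{\mathcal I}\det X .
\]
Every intermediate matrix $Y$ satisfies $Y\ge\pi_{\mathcal I}X$. Hence $a_i^TYa_i\ge\pi_{\mathcal I}\varepsilon^2\lambda_d(X)$ for $i\in\mathcal I$. Summing the increments of the inverse in \eqref{detinv} gives
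\[
Z^{-1}\le X^{-1}+\frac{K}{\lambda_d(X)}I .
\]
For $d<k\le n$ it follows that $1/\lambda_k(Z)\le(1+K\kappa)/\lambda_k(X)$. Dividing $\det Z$ by these $n-d$ eigenvalues, we obtain
\begin{equation}\label{DZ}
D_d(Z)\le\pi_{\mathcal I}(1+K\kappa)^nD_d(X).
\end{equation}

Denote the $d$-th exterior power of a matrix by a tilde, so that $D_d(X)=\|\tilde X\|$. Let $\omega$ be the exterior product of the columns of $U$. It is a unit top eigenvector of $\tilde X$, and $|\tilde\Phi^T\omega|^2=V_\Phi(N)$. The eigenvalues of $\tilde X$ on $\omega^\perp$ are at most $\kappa D_d(X)$. Since $\tilde Z\le\tilde X$, we have $\|\tilde Z^{1/2}(I-\omega\omega^T)\|^2\le\kappa D_d(X)$. Therefore
\begin{align*}
D_d(F_W(X))^{1/2}\le\|\tilde Z^{1/2}\tilde\Phi\|
&\le\|\tilde Z^{1/2}\omega\omega^T\tilde\Phi\|+\|\tilde Z^{1/2}(I-\omega\omega^T)\tilde\Phi\|\\
&\le\big(D_d(Z)V_\Phi(N)\big)^{1/2}+\big(\kappa D_d(X)\big)^{1/2}\|\Phi\|^d\\
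&\le\Big[\tfrac14(1+K\kappa)^{n/2}+K\kappa^{1/2}\Big]D_d(X)^{1/2},
\end{align*}
where the last line uses \eqref{DZ} and \eqref{volume}. The bracket is below $2^{-1/2}$ for small $\kappa$. This proves \eqref{gap}.

\medskip\noindent\emph{Step 2: a potential that selects a gap.} Define
\[
\Psi(X)=\max_{0\le d\le n}\Lambda^{d^2}D_d(X).
\]
Let $X'=F_W(X)$, and let $d$ attain the maximum for $X'$. If $d=0$, then $\Psi(X')=1$. Otherwise, comparison with the neighboring indices gives
\[
\lambda_d(X')\ge\Lambda^{-(2d-1)},\qquad\lambda_{d+1}(X')\le\Lambda^{-(2d+1)},
\]
the second inequality being trivial for $d=n$. We also have $(\prod_i\pi_i)\Phi^TX\Phi\le X'\le\Phi^TX\Phi$. So corresponding eigenvalues of $X$ and $X'$ agree within a constant factor, and $\lambda_{d+1}(X)/\lambda_d(X)\le K\Lambda^{-2}$. Choose $\Lambda_0>1$ with $K\Lambda_0^{-2}\le\kappa_0$. Then \eqref{gap} applies at the index $d$ and gives $\Psi(X')\le\Psi(X)/2$. In both cases,
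\[
\Psi(F_W(X))\le\max\{1,\Psi(X)/2\}.
\]
Since $\Psi(I)=\Lambda^{n^2}$, the matrix $X$ obtained after $\ell\ge n^2\log_2\Lambda$ windows has $\Psi(X)\le1$. The term $d=1$ gives $\lambda_1(X)\le\Lambda^{-1}$. \qed

\section*{Appendix B\quad Proof of Theorem~\ref{th:main}}

We first prove a weak but uniform form of the Skolem--Mahler--Lech theorem.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as:res} hold and let $\eta>0$. There is $m_0$ such that, for all $m\ge m_0$, all $j$, all $\sigma\in\R$ and all subspaces $N$ with $\cR_j\not\subseteq N$,
\[
\#\{0\le k<m:\ e^{A_u(\sigma+kh_j)}\beta_j\in N\}\le\eta m .
\]
\end{lemma}

\begin{proof}
Fix $j$ with $\cR_j\neq\{0\}$. Replacing $N$ by $e^{-A_u\sigma}N$, we may take $\sigma=0$. Let $E=e^{A_uh_j}$.

Assumption~\ref{as:res} has two consequences. First, applied to conjugate pairs, it shows that no nonzero eigenvalue has $\lambda h_j\in2\pi\mathrm i\mathbb Z$. Thus $\int_0^{h_j}e^{-A_us}ds$ is an invertible polynomial in $A_u$, and each vector $E^k\beta_j$ generates $\cR_j$ as an $A_u$-invariant subspace. Second, for each integer $g\ge1$, the function $\lambda\mapsto e^{\lambda gh_j}$ is injective on the spectrum and has nonzero derivative. Thus $A_u$ is a polynomial in $E^g$.

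Let $\nu_d(m)$ be the largest count over subspaces $N\not\supseteq\cR_j$ of dimension at most $d$. Then $\nu_0(m)=0$. Take such an $N$ with a nonzero count. For each $g\geq1$, the subspace $N_g=N\cap E^{-g}N$ is strictly smaller than $N$. Otherwise $N$ would be $A_u$-invariant and would contain $\cR_j$.

Fix an integer $g_0\ge1$. At most $m/g_0+1$ of the counted indices are not followed by another counted index within distance $g_0$. Every other counted index has $E^k\beta_j\in N_g$ for some $g\le g_0$. Hence
\[
\nu_d(m)\le m/g_0+1+g_0\,\nu_{d-1}(m).
\]
As $g_0$ is arbitrary, induction on $d$ gives $\nu_d(m)=o(m)$.
\end{proof}

\noindent\textbf{Part (i).} Fix a nonempty $S$. If $\cR(S^c)=\R^n$, then $H(S)=0<c(S)$. Otherwise, let $\xi_S$ be the image of $\xi$ in $\R^n/\cR(S^c)$, written in a fixed basis, and let $A_S$ be the induced matrix. The channels outside $S$ do not affect $\xi_S$.

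List the ticks of the channels in $S$ before time $t$ chronologically, breaking ties arbitrarily. By \eqref{xi}, they form a window $W_t$ on the quotient with $\Phi=e^{A_St}$. Each variable $\alpha$ in the list is independent of the pair formed by its own transmitted value and the preceding partial sum. So Lemma~\ref{lem:one}, applied conditionally, gives for every causal controller
\[
\E|\xi_S(t)|^2\ge\xi_S(0)^TX_t\,\xi_S(0),\qquad X_t=F_{W_t}(I).
\]
By \eqref{xix}, mean-square stability forces $X_t\to0$. On the other hand, \eqref{detinv} gives
\[
\det X_t\ge e^{2H(S)t}\prod_{j\in S}p_j^{\,t/h_j+1}=e^{2(H(S)-c(S))t}\prod_{j\in S}p_j .
\]
Hence $c(S)>H(S)$.

\medskip\noindent\textbf{Part (ii).} Choose $\eta\in(0,1/3)$ and $\gamma>0$ such that
\begin{equation}\label{margin}
(1-3\eta)\,c(S)\ge H(S)+\gamma\qquad\text{for all nonempty }S .
\end{equation}

\noindent\emph{Step 1: isolated ticks.} Call a tick \emph{isolated} if every other tick, of any channel, is at distance more than $\delta$ from it. We choose $\delta$ as follows.

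If $i\neq j$ and $h_i/h_j$ is rational, Assumption~\ref{as:async} implies that $\theta_i+h_i\mathbb Z$ and $\theta_j+h_j\mathbb Z$ are disjoint. They are then at a positive distance, and we take $\delta$ below it. If $h_i/h_j$ is irrational, consider the fraction of the ticks of $j$ in $[t,t+L)$ that lie within $\delta$ of $\theta_i+h_i\mathbb Z$. By Weyl's equidistribution theorem, it tends to $2\delta/h_i$ as $L\to\infty$, uniformly in $t$. We take $\sum_i2\delta/h_i<\eta/2$. Then, for all large $L$, every interval $[t,t+L)$ with $t\ge0$ contains at least $(1-\eta)L/h_j$ isolated ticks of each channel $j$.

We also take $\delta$ so small that
\[
\psi_j=C\int_0^\delta e^{As}b_j\,ds\ne0,\qquad j=1,\dots,r .
\]
This is possible because $\psi_j$ is analytic in $\delta$ and, by observability, not identically zero.

\medskip\noindent\emph{Step 2: the volume condition.} Let $\cW$ consist of all windows with $\Phi=e^{A_uL}$ and entries
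\[
a_i=e^{A_u\sigma_i}\beta_{j_i},\qquad\pi_i=p_{j_i},\qquad\sigma_i\in[0,L],
\]
such that, for each $j$, there are at least $(1-\eta)L/h_j$ entries with $j_i=j$, and their $\sigma_i$ differ pairwise by nonzero integer multiples of $h_j$. For fixed $L$ the number of entries is bounded, and the parameters range over a finite union of compact sets.

Let $N\ne\R^n$ and put $S=\{j:\cR_j\not\subseteq N\}$. By controllability, $S$ is nonempty. Let $L$ be large. For $j\in S$, the numbers $\sigma_i$ with $j_i=j$ lie among $\lfloor L/h_j\rfloor+1\le2L/h_j$ consecutive terms of a progression with step $h_j$. By Lemma~\ref{lem:count}, at least $(1-3\eta)L/h_j$ of the corresponding $a_i$ lie outside $N$. With \eqref{margin}, this gives
\[
\prod_{i:\ a_i\notin N}\pi_i\le e^{-2(H(S)+\gamma)L}.
\]

Next, $N^\perp$ lies in the $A_u^T$-invariant subspace $\cR(S^c)^\perp$. The eigenvalues of $A_u^T$ on that subspace have nonnegative real parts and sum to $H(S)$. Let $d=\dim N^\perp$. The $d$-th exterior power of $e^{A_u^TL}$ on that subspace is a matrix exponential, and the eigenvalues of its generator are sums of $d$ of these eigenvalues. Their real parts are at most $H(S)$. As there are finitely many pairs $(S,d)$,
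\[
V_\Phi(N)\le Ke^{(2H(S)+\gamma)L}
\]
with $K$ independent of $N$ and $L$. We can therefore fix $L$ so large that Step 1 applies and
\[
V_\Phi(N)\prod_{i:\ a_i\notin N}\pi_i<\frac1{16}\qquad\text{for all }W\in\cW,\ N\ne\R^n .
\]

For each $\varepsilon>0$, the pairs $(W,N)$ satisfying \eqref{volume} form an open set. These sets increase as $\varepsilon$ decreases, and they cover the space of all pairs. That space is compact, since Grassmannians are. So one $\varepsilon$ serves for all pairs, and Lemma~\ref{lem:contract} applies to $\cW$.

\medskip\noindent\emph{Step 3: reconstruction from the output.} Put
\[
T_0=1+\max_jh_j,\quad\Lambda=\max\{\Lambda_0,\,2\|e^{A_uT_0}\|^2\},\quad\ell=\lceil n^2\log_2\Lambda\rceil,\quad T=T_0+\ell L .
\]
The controller works in frames $[kT,(k+1)T)$. It sends zero during the first $T_0$ time units of a frame and at all ticks that are not isolated. Thus $v=0$ on $(kT+T_0-1,\,kT+T_0)$. By observability, a fixed linear function of finitely many samples of $y$ in this interval equals $x(kT+T_0)$.

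Suppose that $x$ and $v$ are known up to an isolated tick $\tau$ of channel $j$ in the rest of the frame. On $[\tau,\tau+\delta]$ all inputs are constant, and only $v_j$ is unknown. We have
\[
y(\tau+\delta)=Ce^{A\delta}x(\tau)+\sum_{i\ne j}\psi_iv_i(\tau)+\psi_jv_j(\tau).
\]
Since $\psi_j\ne0$, this sample determines $v_j(\tau)$ linearly, before the next tick. By induction, at each tick of the frame after time $kT+T_0$, the state $x$, the held inputs and hence $\xi$ are linear functions of earlier samples of that frame. A frame has bounded length and boundedly many ticks, so the coefficients are uniformly bounded.

\medskip\noindent\emph{Step 4: feedback.} Divide the rest of the frame into $\ell$ intervals $[t,t+L)$. By \eqref{xi}, the isolated ticks $\tau_i$ in such an interval form a window in $\cW$, with
\[
\sigma_i=t+L-\tau_i,\qquad\zeta_{i-1}=e^{A_u\sigma_i}\xi(\tau_i),\qquad\zeta_m=\xi(t+L).
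\]
At these ticks, use the linear feedback of Lemma~\ref{lem:one} for the terminal cost $|\xi((k+1)T)|^2$, sending zero if $\beta_j=0$. Step 3 makes this a linear output feedback controller. Its gains are uniformly bounded, because all cost matrices within a frame lie between $K^{-1}I$ and $KI$, and the nonzero $a_i$ are bounded away from zero. Lemma~\ref{lem:contract} yields
\[
\E|\xi((k+1)T)|^2\le\Lambda^{-1}\E|e^{A_uT_0}\xi(kT)|^2\le\tfrac12\E|\xi(kT)|^2 .
\]
Within frame $k$, the second moments of $\xi$ and of the transmitted values are at most $K\E|\xi(kT)|^2$. So $\xi$, $u$ and $v$ decay exponentially in mean square. The same follows for $x_u$ from \eqref{xix}, and for $x_s$ because $A_s$ is Hurwitz.

\medskip\noindent\textbf{Part (iii).} Fix any $p$ and consider $\dot x=ax+\sum_jv_j$, $y=x$, with $0<a<\sum_jc_j$. Here $H(S)=0$ unless $S$ contains all channels, so $p\in\cP$. If the channels in a set $S$ tick together, their values are chosen before any of their outcomes is known. Writing $m_j=(1-p_j)\beta_ju_j$, we obtain
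\begin{align}\label{simul}
\min_u\E\Big(\xi+\sum_{j\in S}\alpha_j\beta_ju_j\Big)^2
&=\min_m\Big[\Big(\xi+\sum_{j\in S}m_j\Big)^2+\sum_{j\in S}\frac{p_j\,m_j^2}{1-p_j}\Big]\nonumber\\
&=\Big(1+\sum_{j\in S}\frac{1-p_j}{p_j}\Big)^{-1}\xi^2 .
\end{align}
The factor equals $\prod_{j\in S}p_j$ if $|S|=1$, and is strictly larger if $|S|\ge2$. If two channels have infinitely many common ticks, these form an arithmetic progression. Hence there is $\gamma'>0$, independent of $a$, such that every causal controller has
\[
\E\,\xi(t)^2\ge K^{-1}e^{2(a-\sum_jc_j+\gamma')t}\,\xi(0)^2 .
\]
For $a>\sum_jc_j-\gamma'$, the system is not stabilizable. \qed

\section*{Appendix C\quad Proofs of Theorem~\ref{th:wonham} and Corollary~\ref{cor:gain}}

\noindent\textbf{Theorem~\ref{th:wonham}.} Let $f(S)=\Tr(A_u|_{\cR(S)})$. The trace of $A_u$ on an invariant subspace is nondecreasing in the subspace, because all eigenvalues have nonnegative real parts. Also, the traces on two invariant subspaces add up to the traces on their sum and their intersection. Since $\cR(S\cap S')\subseteq\cR(S)\cap\cR(S')$, it follows that
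\[
f(S)+f(S')\ge f(S\cup S')+f(S\cap S').
\]
Thus $f$ is the rank function of a polymatroid. By \eqref{H}, its base polytope is
\[
\mathcal B=\Big\{c:\ c(S)\ge H(S)\text{ for all }S,\ \ \sum_jc_j=\Tr A_u\Big\}.
\]
We use two standard facts \cite{Edmonds,Fujishige}. The vertices of $\mathcal B$ are the vectors with $c_{s_k}=f(\{s_1,\dots,s_k\})-f(\{s_1,\dots,s_{k-1}\})$ for some ordering $s$. These are the $\hat c_s$. Moreover,
\[
\{c:\ c(S)\ge H(S)\text{ for all }S\}=\mathcal B+[0,\infty)^r .
\]
A vector $c$ satisfies the strict inequalities \eqref{cut} exactly when $c-\epsilon(1,\dots,1)$ satisfies the weak ones for some $\epsilon>0$. Hence $\cP$ corresponds to $\mathcal B+(0,\infty)^r$, which is the convex hull of the sets $\hat c_s+(0,\infty)^r$. Finally, $\mathcal B$ is a face of $\mathcal B+[0,\infty)^r$ and contains all its extreme points. \qed

\medskip\noindent\textbf{Corollary~\ref{cor:gain}.} Parts (i) and (ii) of Theorem~\ref{th:main} use the distribution of the gains only through \eqref{dp} and the finiteness of second moments. For a gain with mean $\mu$ and variance $\sigma^2$, completing the square gives \eqref{dp} with $p=\sigma^2/(\mu^2+\sigma^2)$. The minimizer is multiplied by $\mu/(\mu^2+\sigma^2)$. This proves (a).

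For sufficiency in (b), take $u=-a^TX\zeta/(a^TXa)$. For every $\alpha$ with $|\alpha-1|\le\varrho$,
\[
(\zeta+\alpha au)^TX(\zeta+\alpha au)=\zeta^TX\zeta-\big(1-(1-\alpha)^2\big)\frac{(a^TX\zeta)^2}{a^TXa}\le\zeta^TR_{a,\varrho^2}(X)\zeta .
\]
So the estimates of Step 4 hold for each gain sequence, with the same constants. For necessity, let the gains be independent and equal to $1\mp\varrho_j$ with probabilities $(1\pm\varrho_j)/2$. Their mean and second moment both equal $1-\varrho_j^2$, so (a) applies with $p_j=\varrho_j^2$. Uniform convergence implies mean-square stability for these gains, and \eqref{cut} follows. \qed

\section*{Appendix D\quad Proof of Theorem~\ref{th:hard}}

Here $\mathcal{RH}_\infty$ is the set of proper, stable, discrete-time rational matrices. We write $l\to i$ for an arc of $\mathcal D$.

\medskip\noindent\emph{Step 1: the plant.} For $i=1,\dots,r$, put $\lambda_i=i+1$ and $z_i=\lambda_i+2^{-k}$. Let $B_i$ be the matrix with one row $(e_i+e_l)^T$ for each arc $l\to i$. It has full row rank. Put $D(z)=\diag\{(z-z_j)/z^2\}$.

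Let $\bar A=\diag\{\lambda_iI\}$, and let $\bar B$ have the matching block rows $B_iD(\lambda_i)^{-1}$. This pair is controllable by the Hautus test. So the equation $\bar AQ\bar A-Q=\bar B\bar B^T$ has a solution $Q>0$, which is found entrywise. With $F=\bar B^T\bar A^{-1}Q^{-1}$, the matrix $\bar A-\bar BF=Q\bar A^{-1}Q^{-1}$ is stable. Define
\[
G_0=z^{-1}\big(I+F(zI-\bar A)^{-1}\bar B\big),\qquad G=zG_0D .
\]
The inverse of $zG_0$ is in $\mathcal{RH}_\infty$, so $G$ has the form \eqref{class}. The construction takes polynomial time.

Each block column $F_i$ of $F$ is injective, since otherwise $\lambda_i$ would be an eigenvalue of $\bar A-\bar BF$. The unstable poles of $G$ are the $\lambda_i$. They are of first order, with residues $F_iB_i$.

\medskip\noindent\emph{Step 2: the region.} This step is \cite[Theorem 1]{Su} in Pick matrix form, and we derive it for completeness. Absorb the mean channel gains into the controller $\mathcal K$, and let $T=(I-\mathcal KG)^{-1}\mathcal KG$. By the mean-square small gain theorem \cite{LS}, the loop is internally mean-square stable if and only if $\mathcal K$ internally stabilizes $G$ and the matrix with entries $\|T_{lj}\|_2^2\,p_j/(1-p_j)$ has spectral radius below one. (Absorbing the gains changes this matrix by a diagonal similarity.) By Perron--Frobenius theory, the last condition means that for some $w_1,\dots,w_r>0$,
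\begin{equation}\label{pf}
\frac{p_j}{1-p_j}\,w_j\sum_l\frac{\|T_{lj}\|_2^2}{w_l}<1,\qquad j=1,\dots,r .
\end{equation}

Internal stability means that $T$, $TG^{-1}$, $G(I+T)$ and $G(I+T)G^{-1}$ are in $\mathcal{RH}_\infty$. The fourth requirement follows from the others, because $G$ and $G^{-1}$ have no common pole in $|z|\ge1$, including infinity. The first three amount to
\[
T\in\mathcal{RH}_\infty,\qquad T(\infty)=0,\qquad T(z_j)e_j=0,\qquad B_i\big(I+T(\lambda_i)\big)=0
\]
for all $i,j$. Every such $T$ arises from the proper controller $\mathcal K=(I+T)^{-1}TG^{-1}$.

These constraints act on the columns separately. With the inner function $n_j=(z-z_j)/(z_jz-1)$, they say that $Te_j=n_j\chi_j$, where $\chi_j$ is stable and strictly proper, and
\[
B_i\chi_j(\lambda_i)=-B_ie_j/n_j(\lambda_i),\qquad i=1,\dots,r .
\]
Let $g_j$ be the vector formed by stacking the right-hand sides, and let $\Omega=\diag\{w_l\}$. For the squared norm $\|\Omega^{-1/2}\chi_j\|_2^2$, the Gram matrix of these linear constraints is
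\[
P(w)=\Big[\frac{B_i\Omega B_l^T}{\lambda_i\lambda_l-1}\Big]_{i,l}>0 .
\]
The least squared norm is $g_j^TP(w)^{-1}g_j$. It is attained by a rational $\chi_j$ with poles among the $1/\lambda_i$. Put $J_j(w)=w_jg_j^TP(w)^{-1}g_j$. By \eqref{pf}, $p$ is admissible if and only if some $w$ satisfies $1/p_j>1+J_j(w)$ for all $j$. These are the linear matrix inequalities $(1-p_j)P(w)>p_jw_jg_jg_j^T$. We conclude that
\begin{equation}\label{Pstar}
\frac1{P^*(G)}=\inf_{w>0}\prod_{j=1}^r\big(1+J_j(w)\big).
\end{equation}

\noindent\emph{Step 3: estimating $J_j$.} Write $X\asymp Y$ if $X/Y$ and $Y/X$ are at most $2^{\mathrm{poly}(r)}$, uniformly in $w$, $k$ and $\mathcal D$. The matrix $\Gamma=[1/(\lambda_i\lambda_l-1)]_{i,l}$ is positive definite and has norm at most $r$. Its determinant is rational, with denominator at most $(r+1)^{2r^2}$. So its eigenvalues are $\asymp1$. Since $P(w)=\diag\{B_i\}(\Gamma\otimes\Omega)\diag\{B_i\}^T$, we get
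\[
J_j(w)\asymp\sum_i\frac{\ell_{ij}}{n_j(\lambda_i)^2},\qquad
\ell_{ij}=w_j(B_ie_j)^T(B_i\Omega B_i^T)^{-1}B_ie_j .
\]
Each $\ell_{ij}$ lies in $[0,1]$, being a diagonal entry of an orthogonal projection. For $i\ne j$ we have $|\lambda_i-z_j|\ge1/2$, so $n_j(\lambda_i)^{-2}\le4(r+2)^4$. For $i=j$ we have $n_j(\lambda_j)^{-2}\asymp4^k$. Also $B_je_j=\mathbf 1$, the all-ones vector, and $B_j\Omega B_j^T=\diag\{w_l\}_{l\to j}+w_j\mathbf 1\mathbf 1^T$. The Sherman--Morrison formula gives
\[
\ell_{jj}=\frac{\rho_j}{1+\rho_j},\qquad\rho_j=\sum_{l\to j}\frac{w_j}{w_l}.
\]
Substituting $w_j=4^{kt_j}$ with $t\in\R^r$, we obtain
\begin{equation}\label{trop}
1+J_j(w)\asymp1+4^k\min\{1,\rho_j\}\asymp4^{k\varphi_j(t)},
\end{equation}
where
\[
\varphi_j(t)=\max\Big\{0,\ \min\Big\{1,\ 1+t_j-\min_{l\to j}t_l\Big\}\Big\}.
\]

\noindent\emph{Step 4: rounding.} We claim that $\min_t\sum_j\varphi_j(t)=\fvs(\mathcal D)$.

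Given a set of vertices meeting all cycles, put $t_j=0$ on it. Give the other vertices the values $-1,-2,\dots$ in a topological order. Then $\varphi_j=0$ outside the set and $\varphi_j\le1$ on it.

For the converse we use the standard random shift. Given $t$, let $\vartheta$ be uniform on $[0,1)$, and mark vertex $j$ if
\[
\lfloor t_j+\vartheta\rfloor\ge\Big\lfloor\min_{l\to j}t_l+\vartheta\Big\rfloor .
\]
This happens with probability $\varphi_j(t)$. The integers $\lfloor t_j+\vartheta\rfloor$ cannot strictly decrease along every arc of a cycle, so every cycle contains a marked vertex. Taking expectations gives $\sum_j\varphi_j(t)\ge\fvs(\mathcal D)$, which proves the claim.

The claim, \eqref{Pstar} and \eqref{trop} give \eqref{reduction}. Computing $\fvs$ is NP-hard \cite{Karp}, and repeatedly deleting vertices without incoming arcs does not change it. If $k>q(r)+r^a$, an approximation of $P^*(G)$ within a factor $2^{r^a}$ determines $2k\,\fvs(\mathcal D)$ with error less than $k$. It therefore determines $\fvs(\mathcal D)$. \qed

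\end{document}
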